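# A Short Proof of the Linear Convergence of the Alternating Step Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Eckstein and Bertsekas that the *alternating step method* for linear programming converges at a globally linear rate. As in their theorem, the program is feasible, its optimal value is finite, and its constraint matrix has no zero row or column. The central step is an error bound, which is customarily derived from Hoffman's lemma. We obtain it instead by checking an inequality at finitely many vertices and extending it by convexity. The proof needs no monotone operator theory, yields the original formula for the rate, and covers all relaxation factors bounded away from 0 and 2.

**Key Words:** Linear programming, alternating direction methods, linear convergence, error bounds

## 1. Introduction

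This paper reproves the main result of Eckstein and Bertsekas (1990, Theorem 4), hereafter [EB]. That result concerns a feasible linear program with finite optimal value and no zero row or column. It states that if the relaxation factors are at most 1 and bounded away from 0, then the iterates of the alternating step method approach the optimal sets geometrically, starting with the first iteration. The ratio may depend on the starting point. The original proof passes through the alternating direction method of multipliers, a splitting operator, the proximal point algorithm, and a stability theorem of Mangasarian and Shiau (1987).

The shortest route to this result that we know of in the literature is that of Peña, Vera, and Zuluaga (2021) and van Treek, Peña, Vera, and Zuluaga (2025). One identifies the method with a Douglas-Rachford iteration, whose operator is firmly nonexpansive and piecewise affine. One then applies the lemma of Hoffman (1952) on each piece that contains a fixed point, and separately bounds the residual away from zero on every other piece. This two-case argument goes back to Robinson (1981); see also Dolgopolik (2022). A second route uses the equivalence, observed by Pock and Chambolle (2011), with a preconditioned primal-dual hybrid gradient method. The rate analyses of that method by Lu and Yang (2022) and Applegate, Hinder, Lu, and Lubin (2023) rest on error bounds which, for linear programs, again come from Hoffman's lemma.

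Our simplification is to dispense with both Hoffman's lemma and the division into cases. The solution set is convex, so the distance from the current primal-dual pair to the *whole* solution set is a convex function on each piece. After a finite subdivision, the $\ell_1$ norm of the residual is affine on each piece. An inequality between the two therefore needs checking only at the vertices, where it holds trivially with a large enough constant. We use two textbook facts without proof (Schrijver 1986, Chapter 7): linear programming duality, and that a bounded polyhedron is the convex hull of its finitely many vertices.

Section 2 rewrites the method as an iteration on an array, and derives what we need from the row and column sums of its residual. This calculation takes the place of the operator theory. The array comes from [EB], as does the interpretation of these sums (their Lemma 5). The inequality that results is the usual one for proximal steps (Rockafellar 1976).

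Section 3 gives the vertex argument and the theorem. Testing at vertices is a familiar way to see that a linear function has a sharp minimum on a polytope; on sharp minima, see Burke and Ferris (1993). We have not seen it applied to the residual of a splitting method, and we claim only this application, not the error bound itself. The passage from the error bound to the rate follows Luque (1984) and [EB]. Over-relaxation, which [EB] leave open, costs one extra line. Linear rates in that case are also available from later general theory, such as Bauschke, Noll, and Phan (2015).

Section 4 shows that the particular constants of [EB] can be used in our theorem. It is not needed for linear convergence.

## 2. The Alternating Step Method

Consider the problem

$$\text{minimize } c^{\mathsf T}x \quad\text{subject to}\quad Ax=b,\quad l\le x\le u, \tag{LP}$$

where $A$ is $m\times n$, $l\in[-\infty,\infty)^n$, and $u\in(-\infty,\infty]^n$. *We assume throughout that* (LP) *is feasible with finite optimal value, and that $A$ has no zero row or column.* Let $a_j$ be column $j$ of $A$, let $d(i)$ be the number of nonzeros in row $i$, and let $P_j$ be the projection onto $[l_j,u_j]\cap\mathbb R$. Write $r(x)=b-Ax$ and $\bar c(\pi)=c-A^{\mathsf T}\pi$.

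Fix $\lambda>0$, integers $q_i$ with $d(i)\le q_i\le n$, and relaxation factors $\rho_k\in(0,2)$. From arbitrary $y^0\in\mathbb R^n$ and $\pi^0\in\mathbb R^m$, the method computes

$$
\begin{aligned}
x_j^{k+1}&=P_j\Big[y_j^k+\frac1{\|a_j\|^2}\Big(\sum_{i}\frac{a_{ij}r_i(y^k)}{q_i}-\frac{\bar c_j(\pi^k)}{\lambda}\Big)\Big],\\
y^{k+1}&=(1-\rho_k)y^k+\rho_kx^{k+1},\\
\pi_i^{k+1}&=\pi_i^k+\frac{\lambda\rho_k}{q_i}\,r_i(x^{k+1}).
\end{aligned}\tag{ASLP}
$$

Say that $x$ is *complementary* to $s\in\mathbb R^n$ if $l\le x\le u$, $s_j\le0$ whenever $x_j>l_j$, and $s_j\ge0$ whenever $x_j<u_j$. In that case,

$$s^{\mathsf T}(x'-x)\ge0\qquad\text{whenever } l\le x'\le u. \tag{1}$$

Let $X^*$ and $\Pi^*$ be the sets of optimal solutions and optimal simplex multipliers. By duality, they are nonempty and convex, and $(x,\pi)\in X^*\times\Pi^*$ exactly when $r(x)=0$ and $x$ is complementary to $\bar c(\pi)$.

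For each $i$, choose a set $Q_i$ of $q_i$ column indices that includes every $j$ with $a_{ij}\ne0$. Let $Q=\{(i,j)\mid j\in Q_i\}$. We work with arrays in $\mathbb R^Q$ under the Euclidean norm, and sums of array entries run over $Q$ only. Define

$$L(x,\pi)_{ij}=\lambda a_{ij}x_j-\pi_i,\qquad Z=L(X^*\times\Pi^*),\qquad t^k_{ij}=\lambda\Big(a_{ij}y_j^k+\frac{r_i(y^k)}{q_i}\Big)-\pi_i^k .$$

The set $Z$ is convex. In the notation of [EB], $t^k$ is $p^k+\lambda z^k$ and $Z$ is $S^{-1}(0)$, with the entries outside $Q$ deleted; those entries do not affect distances to $S^{-1}(0)$. (The formula for $z^k$ is printed there with $-r_i/q_i$. The plus sign is the one that makes row $i$ of $z^k$ sum to $b_i$, as their derivation requires.)

For any $t\in\mathbb R^Q$, let

$$
\pi_i(t)=\frac1{q_i}\Big(\lambda b_i-\sum_jt_{ij}\Big),\qquad
x_j(t)=P_j\Big[\frac{\sum_ia_{ij}\big(t_{ij}+\pi_i(t)\big)-\bar c_j(\pi(t))}{\lambda\|a_j\|^2}\Big],
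$$

$$v(t)=L\big(x(t),\pi(t)\big),\qquad e(t)=t-v(t).$$

We call $e(t)$ the *residual* at $t$.

**Lemma 1.** For all $k\ge0$, we have $\pi^k=\pi(t^k)$, $x^{k+1}=x(t^k)$, and $t^{k+1}=t^k-\rho_ke(t^k)$.

**Proof.** Row $i$ of $t^k$ sums to $\lambda b_i-q_i\pi_i^k$, which gives the first identity. Substituting $t^k$ into $x_j(\cdot)$ then gives the second. As $r$ is affine,

$$t^{k+1}_{ij}=(1-\rho_k)(t_{ij}^k+\pi_i^k)+\rho_k\lambda\Big(a_{ij}x_j^{k+1}+\frac{r_i(x^{k+1})}{q_i}\Big)-\pi_i^{k+1}.$$

The update of $\pi_i$ cancels the term in $r_i(x^{k+1})$, leaving $t^{k+1}=(1-\rho_k)t^k+\rho_kv(t^k)$. ■

**Lemma 2.** Let $x,\pi,v,e$ be the values of the above maps at some $t\in\mathbb R^Q$, and put $g_j=\sum_ia_{ij}e_{ij}$.

(a) Row $i$ of $e$ sums to $\lambda r_i(x)$, and $x$ is complementary to $s=\bar c(\pi)-g$. In particular, $e=0$ implies $(x,\pi)\in X^*\times\Pi^*$.

(b) $\langle e,\,v-t^*\rangle\ge0$ for all $t^*\in Z$.

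**Proof.** We have $e_{ij}=t_{ij}+\pi_i-\lambda a_{ij}x_j$. Summing over $j$ gives $\lambda r_i(x)$. Multiplying by $a_{ij}$ and summing over $i$ gives $\sum_ia_{ij}(t_{ij}+\pi_i)=g_j+\lambda\|a_j\|^2x_j$. The definition of $x_j$ therefore reads $x_j=P_j[x_j-s_j/(\lambda\|a_j\|^2)]$, which says that $x$ is complementary to $s$. This proves (a).

Now let $t^*=L(x^*,\pi^*)$ with $(x^*,\pi^*)\in X^*\times\Pi^*$. Using (a) and $r(x)=A(x^*-x)$,

$$
\tfrac1\lambda\langle e,v-t^*\rangle
=g^{\mathsf T}(x-x^*)-r(x)^{\mathsf T}(\pi-\pi^*)
=\bar c(\pi^*)^{\mathsf T}(x-x^*)+s^{\mathsf T}(x^*-x).
$$

Both terms on the right are nonnegative by (1). ■

## 3. Linear Convergence Rate

By a *polytope* we mean a bounded polyhedron. We write $\operatorname{dist}$ for Euclidean distance and $\operatorname{dist}_\infty$ for distance in the maximum norm.

**Lemma 3.** Let $F$ and $G$ be nonnegative real functions on a union of finitely many polytopes. Suppose that $F$ is convex and $G$ is affine on each polytope, and that $F$ vanishes wherever $G$ does. Then $F\le\kappa G$ for some finite $\kappa\ge0$.

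**Proof.** Let $\kappa$ be the largest value of $F/G$ at the finitely many vertices where $G>0$, or zero if there are none. Then $F-\kappa G\le0$ at every vertex. Being convex on each polytope, $F-\kappa G$ is nonpositive throughout. ■

**Lemma 4.** For every bounded $K\subseteq\mathbb R^Q$, there is a finite $\gamma\ge0$ such that

$$\operatorname{dist}_\infty\big((x(t),\pi(t)),\,X^*\times\Pi^*\big)\le\gamma\|e(t)\|\qquad\forall\,t\in K. \tag{2}$$

**Proof.** We may take $K$ to be a cube. The map $\pi(\cdot)$ is affine, and each $x_j(\cdot)$ is an affine function clipped at $l_j$ and $u_j$. Cutting $K$ where the clipping begins, we obtain finitely many polytopes on each of which $x(\cdot)$, $\pi(\cdot)$, and $e(\cdot)$ are affine. Cut these again according to the signs of the entries of $e(\cdot)$.

On each resulting polytope, $G(t)=\|e(t)\|_1$ is affine. The left side $F(t)$ of (2) is convex there, since it is the distance from an affine function of $t$ to a convex set. By Lemma 2(a), $F$ vanishes wherever $G$ does. Now apply Lemma 3 and the inequality $\|e\|_1\le\sqrt{mn}\,\|e\|$. ■

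Given $\gamma\ge0$, define

$$
\alpha=\Big(\sqrt{mn}+\lambda\Big[\sum_{i,j}a_{ij}^2\Big]^{1/2}\Big)\gamma,\qquad
\rho^*=\inf_{k\ge0}\min\{\rho_k,2-\rho_k\},
$$

$$
\tau=1-\rho^*\Big(1-\frac{\alpha}{\sqrt{\alpha^2+1}}\Big),\qquad
\delta_k=\operatorname{dist}(t^k,Z).
$$

**Theorem 1.** Let (LP) be feasible with finite optimal value, and let $A$ have no zero row or column. Run (ASLP) from any starting point, with $0<\inf_k\rho_k\le\sup_k\rho_k<2$. Then $\{t^k\}$ is bounded, and there is a finite $\gamma\ge0$ such that

$$\operatorname{dist}_\infty\big((x^{k+1},\pi^k),\,X^*\times\Pi^*\big)\le\gamma\|e(t^k)\|\qquad\forall\,k\ge0. \tag{3}$$

For every $\gamma\ge0$ satisfying (3), we have $\tau<1$ and

(i) $\operatorname{dist}(\pi^k,\Pi^*)\le\tau^k\delta_0$ for all $k\ge0$,

(ii) $\operatorname{dist}_\infty(x^k,X^*)\le\tau^{k-1}\gamma\delta_0$ for all $k\ge1$,

(iii) $\delta_{k+1}\le\tau\delta_k$ for all $k\ge0$,

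(iv) $\delta_k\le\tau^k\delta_0$ for all $k\ge0$.

**Proof.** Write $v^k=v(t^k)$ and $e^k=e(t^k)$, and let $t^*\in Z$. Expanding $\|(v^k-t^*)\pm e^k\|^2$ and using Lemma 2(b), we obtain

$$\|v^k-t^*\|^2+\|e^k\|^2\le\|t^k-t^*\|^2,\qquad\|(t^k-2e^k)-t^*\|\le\|t^k-t^*\|. \tag{4}$$

Put $\theta_k=\min\{\rho_k,2-\rho_k\}\in[\rho^*,1]$. Let $w^k=t^k$ if $\rho_k\le1$, and $w^k=t^k-2e^k$ otherwise. By Lemma 1,

$$t^{k+1}=\theta_kv^k+(1-\theta_k)w^k. \tag{5}$$

By (4), neither $v^k$ nor $w^k$ is farther from $t^*$ than $t^k$ is, and so neither is $t^{k+1}$. Thus $\{t^k\}$ is bounded, and Lemmas 1 and 4 give (3).

Now take any $\gamma$ satisfying (3). The linear map $L$ obeys

$$\|L(x,\pi)\|\le\lambda\Big[\sum_{i,j}a_{ij}^2\Big]^{1/2}\|x\|_\infty+\sqrt{mn}\,\|\pi\|_\infty ,$$

so (3) gives $\operatorname{dist}(v^k,Z)\le\alpha\|e^k\|$. Taking the infimum over $t^*$ in (4) gives

$$\operatorname{dist}^2(v^k,Z)+\|e^k\|^2\le\delta_k^2 \tag{6}$$

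and $\operatorname{dist}(w^k,Z)\le\delta_k$. Hence $\operatorname{dist}(v^k,Z)\le\beta\delta_k$, where $\beta=\alpha/\sqrt{\alpha^2+1}<1$. By (5) and the convexity of $\operatorname{dist}(\cdot,Z)$,

$$\delta_{k+1}\le\big(\theta_k\beta+1-\theta_k\big)\delta_k\le\tau\delta_k .$$

Here $\tau<1$ because $\rho^*>0$. This proves (iii), and (iv) follows.

From (3) and (6), $\operatorname{dist}_\infty(x^{k+1},X^*)\le\gamma\|e^k\|\le\gamma\delta_k$, which gives (ii). Finally, $\pi(L(x^*,\pi^*))=\pi^*$ whenever $Ax^*=b$. Also, $\|\pi(t)-\pi(t')\|\le\|t-t'\|$, by the Cauchy-Schwarz inequality applied to each row. Hence $\operatorname{dist}(\pi^k,\Pi^*)\le\delta_k$, which gives (i). ■

The convergence of the iterates was not assumed, and it now follows. Since $\|t^{k+1}-t^k\|\le2\delta_k$, the sequence $\{t^k\}$ converges geometrically. The maps $x(\cdot)$ and $\pi(\cdot)$ are Lipschitz, so $\{x^k\}$ and $\{\pi^k\}$ also converge geometrically, and their limits are optimal by (i) and (ii).

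## 4. The Original Constants

When $\rho_k\le1$ for all $k$, our formulas for $\rho^*$, $\alpha$, and $\tau$ are those of [EB]. Our (ii) is at least as strong as theirs, which has an additional factor $[\inf_k\rho_k(2-\rho_k)]^{-1/2}\ge1$. It remains to account for their choice of $\gamma$, namely

$$\gamma=\mu\Big[a_{\max}R_x+\frac{d_{\max}}\lambda R_\pi\Big]. \tag{7}$$

Here $a_{\max}=\max_j\|a_j\|$, $d_{\max}=\max_id(i)$, $R_x=\max\{1,\sup_k\|x^k\|_1\}$, and $R_\pi=\max\{1,\sup_k\|\pi^k\|_1\}$. The last two are finite because $\{t^k\}$ is bounded. The number $\mu$ depends only on $(A,b,c,l,u)$. It is specified in [EB] only by the following property, which concerns optimal pairs of the program with costs $c-g$ and right-hand side $Ax$: whenever $x$ is complementary to $\bar c(\pi)-g$,

$$\operatorname{dist}_\infty\big((x,\pi),X^*\times\Pi^*\big)\le\mu\max\big\{\|g\|_\infty,\ \|r(x)\|_\infty,\ \|g\|_\infty\|x\|_1+\|r(x)\|_\infty\|\pi\|_1\big\}. \tag{8}$$

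Let $\mu$ be any such number. By Lemma 2(a), inequality (8) applies to $(x^{k+1},\pi^k)$, and the Cauchy-Schwarz inequality gives

$$\|g\|_\infty\le a_{\max}\|e^k\|,\qquad|r_i(x^{k+1})|\le\frac{\sqrt{q_i}}{\lambda}\,\|e^k\| .$$

So (7) satisfies (3) provided that $q_i\le d_{\max}^2$ for all $i$, and in particular for the recommended choice $q_i=d(i)$. For arbitrary $q_i\le n$, the same is true once $\mu$ is replaced by $\sqrt n\,\mu$, which still satisfies (8) and still depends only on the data. (We need this replacement because the corresponding estimate in Lemma 5 of [EB] leaves out the indices $j\in Q_i$ with $a_{ij}=0$.) Theorem 1 therefore contains Theorem 4 of [EB], with constants of the same form.

Theorem 1 does not depend on the existence of $\mu$. For completeness, we show that this too follows from Lemma 3. The linear system below is the one used in [EB], extended to general bounds.

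**Lemma 5.** Some finite $\mu$, depending only on $(A,b,c,l,u)$, satisfies (8).

**Proof.** Consider the following system in $\xi=(x,\pi,s^+,s^-)$, where $s_j^+$ is omitted if $l_j=-\infty$, and $s_j^-$ is omitted if $u_j=\infty$:

$$
\begin{gathered}
l\le x\le u,\qquad s^+,s^-\ge0,\qquad Ax=b,\qquad s^+-s^-=\bar c(\pi),\\
c^{\mathsf T}x-b^{\mathsf T}\pi-l^{\mathsf T}s^++u^{\mathsf T}s^-=0 .
\end{gathered}
$$

Given the other conditions, the last equation reads $(x-l)^{\mathsf T}s^++(u-x)^{\mathsf T}s^-=0$. The solution set therefore projects onto $X^*\times\Pi^*$.

Write the system as $M\xi\le h$, with each equation as two inequalities. For $\eta\ge0$, put

$$F(\xi,\eta)=\inf\{\|\xi-\xi'\|_\infty\mid M\xi'\le\eta h\},\qquad G(\xi,\eta)=\sum_i\max\{0,(M\xi-\eta h)_i\}.$$

The function $F$ is finite and convex, and vanishes wherever $G$ does. Cut the box $\|\xi\|_\infty\le1$, $0\le\eta\le1$ according to the signs of the entries of $M\xi-\eta h$. Lemma 3 then gives $F\le\kappa G$ on this box. Both functions are positively homogeneous, so $F(\xi,1)\le\kappa G(\xi,1)$ for all $\xi$. (This is Hoffman's inequality for the system.)

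If $x$ is complementary to $s=\bar c(\pi)-g$, take $s^+$ and $s^-$ to be the positive and negative parts of $s$. The bounds and sign conditions then hold, and $l^{\mathsf T}s^+-u^{\mathsf T}s^-=s^{\mathsf T}x$. Hence

$$G(\xi,1)=\|r(x)\|_1+\|g\|_1+\big|g^{\mathsf T}x-\pi^{\mathsf T}r(x)\big| ,$$

and (8) holds with $\mu=(m+n+1)\kappa$. ■

We close with two limitations. The vertex argument establishes that $\gamma$ is finite, but offers no practical way to compute it. It also relies on the convexity of the solution set, so it does not replace Robinson's theorem for general piecewise affine maps.
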